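# Beyond Standpoint $\mathcal{EL}+$: Nominals, the Universal Role and Horn Formulas up to Logarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability in Standpoint $\mathcal{EL}+$ is known to be in PTime, and to become intractable when nominals or rigid roles are added. We extend this logic by nominals, the universal role, and nested modal Horn formulas whose premises are built from assertions and standpoint names. If nominals occur positively, tests for self-loops must use simple roles. We define a syntactic *width* $w$ and give a deduction calculus that decides satisfiability in time $2^{O(w)}n^{O(1)}$. Every Standpoint $\mathcal{EL}+$ knowledge base has width $0$. Tractability thus extends to width $O(\log n)$, and we show, without complexity assumptions, that it fails for every width bound in $\omega(\log n)$.

We obtain two more tractable extensions. Rigid roles can be added if no diamond occurs positively in a concept term. Inclusion axioms can serve as premises if nominals are safe and the universal role occurs only positively. Finally, we correct the published claim that statement entailment in Standpoint $\mathcal{EL}+$ is tractable. The problem is undecidable, and it is in PTime once diamond queries with two or more negated axioms are excluded.

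## 1 Introduction

Large ontologies on the Semantic Web depend on description logics (DLs) with inexpensive reasoning. The main example is $\mathcal{EL}^{++}$ (Baader, Brandt, and Lutz 2005), which underlies OWL 2 EL and admits polynomial-time reasoning with nominals and role chains. Self-loops on simple roles and the universal role can be added without losing this property (Krötzsch 2010).

Independently developed ontologies often disagree, so that their plain union is of little use. *Standpoint logic* (Gómez Álvarez and Rudolph 2021) keeps the views apart and still lets them interact. A standpoint $\mathsf s$ is a set of possible worlds, called *precisifications*. The operators $\Box_{\mathsf s}$ and $\Diamond_{\mathsf s}$ express truth in all and in some of them.

Gómez Álvarez, Rudolph, and Strass (2023a) proved that satisfiability in Standpoint $\mathcal{EL}$ is in PTime. They then extended this result to Standpoint $\mathcal{EL}+$, or $\mathbb S_{\mathcal{EL}+}$, which has role chains, self-loops and modalised conjunctions of possibly negated axioms (2023b). To our knowledge, this is the most expressive standpoint DL known to be tractable. Their first paper also shows that nominals, rigid roles and empty standpoints each cause intractability. In particular, $\mathbb S_{\mathcal{EL}+}$ does not accept an $\mathcal{EL}^{++}$ ontology with nominals, even if no standpoints are involved.

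**Example 1 (Tumour Reporting).** A laboratory $\mathsf L$ regards every lesion as conceivably malignant and reports malignancies to a particular registry. A hospital $\mathsf H$ changes its policy if $\mathsf L$ has a suspicion about the finding $b$. The laboratory also rechecks all samples if anything at all is malignant.

$$\Box_{\mathsf L}[\mathtt{Lesion}\sqsubseteq\Diamond_{\mathsf L}\mathtt{Malignant}]\tag{1}$$
$$\Box_{\mathsf L}[\mathtt{Malignant}\sqsubseteq\exists\mathtt{ReportedTo}.\{\mathit{registry}\}]\tag{2}$$
$$\Diamond_{\mathsf L}[\mathtt{Malignant}(b)]\to\Box_{\mathsf H}[\mathtt{Biopsy}\sqsubseteq\mathtt{Urgent}]\tag{3}$$
$$\Box_{\mathsf L}[\mathtt{Sample}\sqcap\exists U.\mathtt{Malignant}\sqsubseteq\mathtt{Recheck}]\tag{4}$$

Only (1) is an $\mathbb S_{\mathcal{EL}+}$ statement. Formula (2) has a nominal, (3) is an implication between modalised axioms, and (4) uses the universal role $U$.

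Formulas (1) and (4) show where the difficulty lies. A diamond lets an unnamed element demand a precisification of its own, in which it may then influence all other elements. Our *width* is bounded by the number of channels for such influence. Formulas (1)–(3) have width $0$, and adding (4) gives width $1$.

We study the logic $\mathbb S_{\mathrm{Horn}}$, which extends $\mathbb S_{\mathcal{EL}+}$ by the features of Example 1, subject to a condition on combining nominals with self-loops. Our main result is that its satisfiability problem can be solved in time $2^{O(w)}n^{O(1)}$ for inputs of size $n$ and width $w$ (Theorem 10). Width $0$ already covers $\mathbb S_{\mathcal{EL}+}$ together with concepts $\exists R.\{a\}$ and Horn formulas over assertions. It also covers $\mathcal{EL}^{++}$ without concrete domains. The exponential dependence on $w$ cannot be avoided (Theorem 15).

The main result of Gómez Álvarez, Rudolph, and Strass (2023b) also asserts that *statement entailment* in $\mathbb S_{\mathcal{EL}+}$ is in PTime. This part is incorrect: entailment is undecidable for one fixed diamond query with two negated axioms (Theorem 16). We prove it tractable for all queries other than diamond formulas with at least two negated axioms (Corollary 14).

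Later work on standpoint DLs has concentrated on intractable base logics such as $\mathcal{SHIQ}$ and two-variable logic with counting (Gómez Álvarez and Rudolph 2024; 2025). Related modalities occur in probabilistic variants of $\mathcal{EL}$ (Gutiérrez-Basulto et al. 2011), for which nominals have also been considered (Ecke, Peñaloza, and Turhan 2014). Simančík, Motik, and Horrocks (2014) give parameterised bounds for non-modal DLs.

Several of our tools are known. The rules for a single precisification adapt the calculi of Baader, Brandt, and Lutz (2005) and Krötzsch (2010). Safe nominals go back to Kazakov, Krötzsch, and Simančík (2012). Precisifications are assembled as in the quasimodel method (Wolter and Zakharyaschev 1998). What we add is the width, and a calculus that computes the types of new elements from the channels alone.

Section 2 defines the logic, its normal form and the width. Section 3 presents the calculus and the main theorem. Section 4 treats rigid roles, inclusion axioms as premises, and entailment. Section 5 contains the lower bounds, and Section 6 concludes. Two longer proofs are given in the appendix.

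## 2 Syntax, Semantics, and Normalisation

### Syntax

We use concept names $A$, role names $R$, individual names $a,b$, and standpoint names $\mathsf s$, among them the universal standpoint $*$. The universal role $U$ is not a role name. *Concept terms* are given by

$$C::=\top\mid\bot\mid A\mid\{a\}\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathsf{Self}\mid\exists U.C\mid\Diamond_{\mathsf s}C\mid\Box_{\mathsf s}C.$$

An *axiom* $\xi$ is a concept inclusion (GCI) $C\sqsubseteq D$, a role inclusion (RIA) $R_1\circ\dots\circ R_k\sqsubseteq R$ with $k\ge1$, or an assertion $C(a)$ or $R(a,b)$. We write $\mathit{false}$ for $\top\sqsubseteq\bot$. *Premises* $\beta$ and *Horn formulas* $\eta$ are given by

$$\begin{aligned}\beta&::=\mathsf s\mid C(a)\mid R(a,b)\mid\beta\wedge\beta\mid\beta\vee\beta\mid\Diamond_{\mathsf s}\beta\mid\Box_{\mathsf s}\beta,\\ \eta&::=\mathsf s\mid\xi\mid\neg\xi\mid\eta\wedge\eta\mid\beta\to\eta\mid\Diamond_{\mathsf s}\eta\mid\Box_{\mathsf s}\eta.\end{aligned}$$

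In $C\sqsubseteq D$, the term $C$ occurs *negatively* and $D$ *positively*. In $C(a)$, the term $C$ occurs positively. These polarities are reversed in negated axioms and in premises, and are inherited by subterms.

The *non-simple* roles form the least set that contains $R$ whenever some RIA $R_1\circ\dots\circ R_k\sqsubseteq R$ occurs with $k\geq2$ or with $R_1$ non-simple. An $\mathbb S_{\mathrm{Horn}}$ *knowledge base* (KB) is a finite set of Horn formulas with the following property.

> **(S)** Either no nominal occurs positively, or $R$ is simple in every negative occurrence of $\exists R.\mathsf{Self}$.

OWL 2 imposes the second alternative, while $\mathbb S_{\mathcal{EL}+}$ satisfies the first. A KB is *nominal-safe* if every positive occurrence of a nominal $\{a\}$ is the argument of a term $\exists R.\{a\}$. It is *diamond-safe* if no concept term $\Diamond_{\mathsf s}C$ occurs positively. Diamonds in front of formulas are never restricted.

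### Semantics

A *standpoint structure* $\mathfrak D=\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications. The map $\sigma$ assigns a non-empty subset of $\Pi$ to each standpoint name, with $\sigma(*)=\Pi$. The map $\gamma$ assigns a DL interpretation over $\Delta$ to each precisification. Individual names denote the same element everywhere, and there is no unique name assumption.

The DL constructors have their usual meaning, with $U$ denoting $\Delta\times\Delta$. The terms $\Diamond_{\mathsf s}C$ and $\Box_{\mathsf s}C$ denote the union and the intersection of the sets $C^{\gamma(\pi)}$ for $\pi\in\sigma(\mathsf s)$. An axiom holds at $\pi$ if $\gamma(\pi)$ satisfies it, and the formula $\mathsf s$ holds at $\pi$ if $\pi\in\sigma(\mathsf s)$. Connectives are classical, and $\Diamond_{\mathsf s},\Box_{\mathsf s}$ quantify over $\sigma(\mathsf s)$. A *model* of a KB satisfies each of its formulas at every precisification.

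In $\mathbb S_{\mathcal{EL}+}$, nominals and $U$ are absent. Its statements are the formulas $\Box_{\mathsf s}\mu$ and $\Diamond_{\mathsf s}\mu$, where $\mu$ is a conjunction of possibly negated axioms, and the possibly negated sharpenings $\mathsf s_1\cap\dots\cap\mathsf s_k\preceq\mathsf s$. We express a sharpening and its negation by

$$\mathsf s_1\wedge\dots\wedge\mathsf s_k\to\mathsf s\qquad\text{and}\qquad\Diamond_*[\mathsf s_1\wedge\dots\wedge\mathsf s_k\wedge(\mathsf s\to\mathit{false})].$$

If $\mathsf s$ is the empty standpoint $\mathbf 0$, the first formula gets the conclusion $\mathit{false}$ and the second loses its last conjunct. So $\mathbb S_{\mathcal{EL}+}$ is a fragment of $\mathbb S_{\mathrm{Horn}}$.

### Normalisation

In the normal form, a concept name may be declared *rigid*, a *flag*, or both. All other concept names are *plain*. A rigid name must have the same extension at all precisifications. A flag must have extension $\Delta$ (it *holds*) or $\emptyset$ at each precisification. Nominals and $\top$ count as rigid, and $\top$ also counts as a flag. We regard a standpoint $\mathsf s$ as the flag that holds exactly on $\sigma(\mathsf s)$, and identify $*$ with $\top$. The *basic concepts* are $\top$, $\bot$, concept names, nominals, and the terms $\exists R.\mathsf{Self}$.

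**Definition 1 (Normal Form).** A *normalised KB* satisfies (S) and consists of statements of the following shapes, required to hold at every precisification. Here $A,A',B$ are basic and $p$ is a flag.

| | Shape | Condition |
|---|---|---|
| (N1) | $A\sqcap A'\sqsubseteq B$ | |
| (N2) | $\exists R.A\sqsubseteq B$ | $B$ is plain |
| (N3) | $A\sqsubseteq\exists R.F$ | the *filler* $F$ is plain or a nominal |
| (N4) | $p\to R_1\circ\dots\circ R_k\sqsubseteq R$ | |
| (N5) | $p\to R(a,b)$ | |
| (N6) | $A\sqsubseteq\Diamond_pD$ | $A$ is rigid, and $D$ is plain or $\top$ |
| (N7) | $\Box_pA\sqsubseteq B$ | $B$ is a rigid name |

The operators $\Diamond_p,\Box_p$ range over the precisifications where $p$ holds. The KB must contain $\top\sqsubseteq\Diamond_p\top$ for $p=\top$ and for every $p$ that indexes a box in (N7).

We write $A\sqsubseteq B$ for $A\sqcap\top\sqsubseteq B$. Normalisation has two phases.

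**Phase 1: Negated axioms.** A negated assertion $\neg\xi$ becomes $\xi\to\mathit{false}$. Negated inclusions are removed essentially as by Gómez Álvarez, Rudolph, and Strass (2023b), using a fresh concept name $Z$ in each step. A negated RIA first becomes

$$\neg(\exists R_1.\cdots\exists R_k.Z\sqsubseteq\exists R.Z).$$

Then each $\neg(C\sqsubseteq D)$ becomes $(\top\sqsubseteq\exists U.(Z\sqcap C))\wedge(Z\sqcap D\sqsubseteq\bot)$.

**Phase 2: Naming subexpressions.** The original concept names are plain. Each occurrence of a concept term $C$ receives a fresh plain name $X_C$ and contributes the statements below. We abbreviate $X_C,X_{C_i}$ by $X,X_i$. In each entry, $Y$ is a fresh rigid name, $q$ a fresh flag, and $R'$ a fresh role name.

| $C$ | positive occurrence | negative occurrence |
|---|---|---|
| basic | $X\sqsubseteq C$ | $C\sqsubseteq X$ |
| $C_1\sqcap C_2$ | $X\sqsubseteq X_1,\ X\sqsubseteq X_2$ | $X_1\sqcap X_2\sqsubseteq X$ |
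| $\exists R.C_1$ | $X\sqsubseteq\exists R.X_1$ | $\exists R.X_1\sqsubseteq X$ |
| $\exists U.C_1$ | $X\sqsubseteq\exists R'.X_1$ | $X_1\sqsubseteq q,\ q\sqsubseteq X$ |
| $\Diamond_{\mathsf s}C_1$ | $X\sqsubseteq Y,\ Y\sqsubseteq\Diamond_{\mathsf s}X_1$ | $\mathsf s\sqcap X_1\sqsubseteq Y,\ Y\sqsubseteq X$ |
| $\Box_{\mathsf s}C_1$ | $X\sqsubseteq Y,\ Y\sqcap\mathsf s\sqsubseteq X_1$ | $\Box_{\mathsf s}X_1\sqsubseteq Y,\ Y\sqsubseteq X$ |

As an exception, a positive $\exists R.\{a\}$ just contributes $X\sqsubseteq\exists R.\{a\}$, and its nominal receives no name.

Each occurrence of a subformula $\varphi$ receives a fresh *flag* $X=X_\varphi$. Premises count as negative and Horn formulas as positive. Standpoint names, conjunctions, boxes and negative diamonds are treated as in the table, with $Y$ now a rigid flag. The remaining cases are these.

| $\varphi$ | statements |
|---|---|
| $\Diamond_{\mathsf s}\eta$ | $X\sqsubseteq Y,\ Y\sqsubseteq\Diamond_q\top,\ q\sqsubseteq\mathsf s,\ q\sqsubseteq X_\eta$, with $Y$ a rigid flag |
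| $\beta_1\vee\beta_2$ | $X_{\beta_1}\sqsubseteq X,\ X_{\beta_2}\sqsubseteq X$ |
| $\beta\to\eta$ | $X\sqcap X_\beta\sqsubseteq X_\eta$ |
| $C\sqsubseteq D$ | $X\sqcap X_C\sqsubseteq X_D$ |
| RIA or positive $R(a,b)$ | $X\to\varphi$ |
| positive $C(a)$ | $\{a\}\sqcap X\sqsubseteq X_C$ |
| negative $C(a)$ | $\{a\}\sqcap X_C\sqsubseteq X$ |

A negative $R(a,b)$ is read as $(\exists R.\{b\})(a)$. Finally, we add $\top\sqsubseteq X_\eta$ for each member $\eta$ of the KB, and $\top\sqsubseteq\Diamond_{\mathsf s}\top$ for $*$ and each standpoint that occurs.

**Lemma 1.** *Normalisation runs in polynomial time, increases the number of symbols at most linearly, and yields an equisatisfiable normalised KB. It preserves nominal-safety.*

*Proof.* Each replacement in Phase 1 implies the formula it replaces, and that formula occurs positively. Conversely, wherever a negated inclusion holds, interpret $Z$ as the singleton of a counterexample. For a RIA, take the end of the offending path.

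For Phase 2, extend a model by giving each $X$ the value of the expression it names, and each $Y$ the value of its modal expression. Interpret $R'$ as $\Delta\times\Delta$, and $q$ as $\exists U.C_1$ or $\mathsf s\wedge\eta$, respectively. All statements then hold. Conversely, in a model of the result, structural induction shows that $X$ implies the expression it names if that is positive, and is implied by it if it is negative. So all original formulas hold.

The size bound is immediate. Nominals and self-loops keep their polarities and no RIA is added, so (S) is preserved. Nominal-safety is preserved by the exception above. ∎

### Width

A statement (N1) is *anchored* if $A$ or $A'$ is a nominal.

**Definition 2 (Width).** The *volatile* names of a normalised KB form the least set of plain names and role names such that:

- every $D\ne\top$ in a statement (N6) is volatile;
- if a non-anchored statement of shape (N1)–(N4) has a volatile name to the left of $\sqsubseteq$, then all plain names and role names to the right are volatile.

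We call $\exists R.\mathsf{Self}$ volatile if $R$ is. The *channels* are:

- the flags $B\neq\top$ on the right of a non-anchored statement (N1) in which $A$ or $A'$ is volatile;
- if the KB is not nominal-safe, also the volatile fillers.

Let $c$ be the number of channels and $m$ the number of rigid names that are not flags. The *width* is $w=\min(c,m)$. The width $w(\mathcal K)$ of an $\mathbb S_{\mathrm{Horn}}$ KB is that of its normalisation.

The width is computable in polynomial time by a reachability test. Some upper bounds can be read off the input.

**Proposition 2.** *Let $\mathcal K$ be an $\mathbb S_{\mathrm{Horn}}$ KB.*

1. *If $\mathcal K$ is nominal-safe, then $w(\mathcal K)$ is at most the number of negative occurrences of terms $\exists U.C$. In particular, $\mathbb S_{\mathcal{EL}+}$ KBs have width $0$.*
2. *If $\mathcal K$ is diamond-safe, then $w(\mathcal K)=0$.*
3. *$w(\mathcal K)$ is at most the number of occurrences of standpoint operators inside concept terms.*

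*Proof.* For item 1, consider a statement (N1) with a flag other than $\top$ on the right. Unless it stems from a negative $\exists U.C$, it is anchored or has only flags on the left, and flags are not volatile. In item 2, all statements (N6) have $D=\top$, so nothing is volatile. The number in item 3 equals $m$. ∎

## 3 A Refutation-Complete Calculus Parameterised by Width

Fix a normalised KB $\mathcal K$ of size $n$. The calculus has local rules, which reason inside one precisification, and global rules, which pass information between precisifications.

### Local Rules

A *node* is a set of basic concepts, read as their conjunction. For a filler $F$, the *filler node* $\langle F\rangle$ has $F$ as its only member. The *individual node* $\langle a\rangle$ has $\{a\}$ as its only member. A *type* is an individual node or a set of rigid names that are not flags.

A *state* $(\Theta,\Lambda)$ consists of a set $\Theta$ of types and a set $\Lambda$ of *type inclusions* $\theta\sqsubseteq B$, with $\theta\in\Theta$ and $B$ rigid. Initially, $\Lambda$ is empty and $\Theta$ consists of $\emptyset$ and the individual nodes of $\mathcal K$. We only consider states reachable from this one.

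*Facts* have the form $A(x)$ or $R(x,y)$, where $x,y$ are nodes and $A$ is basic. A *seed* $Z$ is a set of facts of the forms $\top(x)$ and $q(\emptyset)$, with $q$ a flag. Its *closure* $\mathrm{cl}(Z)$ in the current state is its least superset closed under the following rules. Side conditions other than those of (L1) and (L2) refer to $\mathcal K$.

| | Rule | Side condition |
|---|---|---|
| (L1) | $\vdash\top(\theta)$, and $\top(x)\vdash A(x)$ | $\theta\in\Theta$; $A\in x$ |
| (L2) | $\top(x)$, $A(x)$ for all $A\in\theta\ \vdash B(x)$ | $\theta\sqsubseteq B$ in $\Lambda$ |
| (L3) | $A(x),A'(x)\vdash B(x)$ | $A\sqcap A'\sqsubseteq B$ |
| (L4) | $R(x,y),A(y)\vdash B(x)$ | $\exists R.A\sqsubseteq B$ |
| (L5) | $A(x)\vdash\top(\langle F\rangle),R(x,\langle F\rangle)$ | $A\sqsubseteq\exists R.F$ |
| (L6) | $p(\emptyset),R_1(x_0,x_1),\dots,R_k(x_{k-1},x_k)\vdash R(x_0,x_k)$ | $p\to R_1\circ\dots\circ R_k\sqsubseteq R$ |
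| (L7) | $p(\emptyset),\exists R_1.\mathsf{Self}(x),\dots,\exists R_k.\mathsf{Self}(x)\vdash\exists R.\mathsf{Self}(x)$ | as for (L6) |
| (L8) | $p(\emptyset)\vdash R(\langle a\rangle,\langle b\rangle)$ | $p\to R(a,b)$ |
| (L9) | $q(x),\top(y)\vdash q(y)$ | $q$ is a flag |
| (L10) | $\exists R.\mathsf{Self}(x)\vdash R(x,x)$ | |
| (L11) | $\{a\}(x),R(x,x)\vdash\exists R.\mathsf{Self}(x)$ | |
| (L12) | $\{a\}(x),\{a\}(y),\phi\vdash\phi'$ | $\phi'$ is the fact $\phi$ with one argument $x$ replaced by $y$ |

A node $x$ is *live* in a closure $S$ if $\top(x)\in S$, and *named* if $\{a\}(x)\in S$ for some $a$. Every node occurring in $S$ is live. Apart from the nodes of the seed, only types from $\Theta$ and filler nodes can be live. We write $\rho_S(x)$ for the set of rigid $B$ with $B(x)\in S$, and $\tau_S(x)$ for the set of concept names in $\rho_S(x)$ that are not flags.

### Global Rules

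A *scenario* is a triple $(\theta,p,D)$ such that $\theta\in\Theta$ and $\mathcal K$ contains a statement $A\sqsubseteq\Diamond_pD$ with $A=\top$ or $(\theta\sqsubseteq A)\in\Lambda$. It stands for a $p$-precisification in which some element of type $\theta$ belongs to $D$. We associate three objects with it:

- its *owner* $o=\theta\cup\{p,D\}$, which contains a flag and so is neither a type nor a filler node;
- its *closure* $S=\mathrm{cl}(\{\top(o)\})$;
- its *summary* $H\subseteq S$, consisting of $p(\emptyset)$, the facts $q(\emptyset)\in S$ for flags $q$ that are channels, and the facts $\top(\langle F\rangle)\in S$ for fillers $F$ that are channels.

The following rules apply to every scenario.

- **(G1)** If $S$ contains a fact $\bot(x)$, report a *clash*.
- **(G2)** Add $\theta\sqsubseteq B$ to $\Lambda$ for $B\in\rho_S(o)$. Add $\theta'\sqsubseteq B$ for $\theta'\in\Theta$ and $B\in\rho_S(\theta')$.
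- **(G3)** If $D=\top$, $A(o)\in S$, and $\Box_pA\sqsubseteq B$ is in $\mathcal K$, add $\theta\sqsubseteq B$ to $\Lambda$.
- **(G4)** For each filler node $x$ live in $S$, add $\tau_{S'}(x)$ to $\Theta$. Here $S'=S$ if $\theta$ is an individual node, and $S'=\mathrm{cl}(H\cup\{\top(x)\})$ otherwise.

A *run* applies these rules until a clash is reported or no rule changes the state. In the second case the state is *final*. Unless $\theta$ is an individual node, (G4) forgets the owner and keeps only the summary. This is what limits the number of types.

**Lemma 3.** *A run can be carried out in time $2^{O(w)}n^{O(1)}$.*

*Proof.* Rule (G4) adds at most $2^m$ types. For a second bound, note that each added type is $\tau_{\mathrm{cl}(Z)}(x)$ for a filler node $x$ and a seed $Z$. There are at most $n$ choices of $x$. Given $x$, there are at most $n^2$ seeds in the first case of (G4), and at most $n2^c$ in the second. For fixed $x$ and $Z$, the closure grows with the state. The types contributed by this pair thus form a chain of at most $n+1$ sets. Together, the two bounds give $|\Theta|=O(2^wn^4)$.

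The numbers of type inclusions, of scenarios, and of facts in a closure are polynomial in $|\Theta|+n$. So is the time needed to compute a closure, if (L6) is evaluated by composing relations. ∎

For a DL interpretation $\mathcal I$, let $x^{\mathcal I}=\bigcap_{A\in x}A^{\mathcal I}$, where $\emptyset^{\mathcal I}$ is the domain. Call $A(x)$ *true* in $\mathcal I$ if $x^{\mathcal I}$ is non-empty and contained in $A^{\mathcal I}$. Call $R(x,y)$ true if $x^{\mathcal I}$ is non-empty and each of its elements has an $R$-successor in $y^{\mathcal I}$.

Suppose that $\mathcal I$ interprets each flag as the domain or as the empty set, and each type in $\Theta$ as a non-empty set. Then *every local rule preserves truth in $\mathcal I$, provided that $\mathcal I$ satisfies the statement or type inclusion in its side condition*. For (L11) and (L12), truth of $\{a\}(x)$ means that $x^{\mathcal I}=\{a^{\mathcal I}\}$. The other cases are immediate.

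**Lemma 4.** *If a run reports a clash, then $\mathcal K$ is unsatisfiable.*

*Proof.* Fix a model. We show along the run that it satisfies $\Lambda$ and that all types in $\Theta$ are non-empty in it. This holds initially. Note that the extension of a type does not depend on the precisification.

Consider a scenario $(\theta,p,D)$ and any element $\delta$ of $\theta$. By (N6), there is a precisification $\pi$ with $\delta\in o^{\gamma(\pi)}$. At every such $\pi$, all facts of $S$ are true. Hence (G1) does not apply. Rule (G2) is correct because $B$ is rigid and $\delta$ was arbitrary. If $D=\top$, every $p$-precisification can serve as $\pi$, which justifies (G3). Finally, $S'\subseteq S$, so the type added by (G4) is non-empty. ∎

### Canonical Model Construction

We first record that safe nominals do not spread.

**Lemma 5.** *If $\mathcal K$ is nominal-safe, every named node of a closure has a nominal as a member.*

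*Proof.* We prove along the run that, in addition, $\theta$ is an individual node whenever $(\theta\sqsubseteq\{a\})\in\Lambda$. No statement (N1) has a nominal on the right. So a fact $\{a\}(x)$ stems from (L1), or from (L2) or (L12) applied to a node that is already named. This gives the claim, and shows that (G2) preserves the additional property. Rule (G3) does not derive nominals. ∎

The next lemma turns a closure into an ordinary interpretation. It only concerns statements (N1)–(N5) and is proved in the appendix.

**Lemma 6.** *Let $S$ be the closure of a finite seed, containing no fact $\bot(x)$. There is an interpretation $\mathcal I_S$, whose elements are denoted by the pairs $(x,i)$ with $x$ live and $i\in\mathbb N$, such that:*

1. *$\mathcal I_S$ satisfies all statements (N1)–(N5), and interprets each flag as the domain or as the empty set;*
2. *$(x,i)\in A^{\mathcal I_S}$ iff $A(x)\in S$, for each basic $A$ that is not a self-loop or that occurs on a left-hand side in $\mathcal K$;*
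3. *for unnamed $x$, the elements $(x,0),(x,1),\dots$ are distinct.*

Now fix a final state. For $\theta\in\Theta$, call $\theta^+=\{B\mid(\theta\sqsubseteq B)\in\Lambda\}$ the *profile* of $\theta$. By (G2), (L1) and (L2), every scenario $(\theta,p,D)$ satisfies

$$\rho_S(o)=\theta^+\qquad\text{and}\qquad\rho_S(\theta')=\theta'^+\ \text{ for all }\theta'\in\Theta.\tag{5}$$

Call a type $\theta\in\Theta$, and each of its scenarios, *proper* if $\theta$ is an individual node or $\theta^+$ contains no nominal. Every profile belongs to a proper type, since $\{a\}\in\theta^+$ implies $\theta^+=\langle a\rangle^+$ by (5) and (L12).

The key step, also proved in the appendix, is that summaries lose nothing in a final state.

**Lemma 7.** *In a final state, let $(\theta,p,D)$ be a scenario such that $\theta^+$ contains no nominal. Then $\tau_S(x)=\tau_{\mathrm{cl}(H\cup\{\top(x)\})}(x)$ for every filler node $x$ live in $S$.*

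**Lemma 8.** *In the closure $S$ of a proper scenario of a final state, the sets $\rho_S(x)$ for live $x$ are exactly the profiles.*

*Proof.* By (5), all profiles occur, and only filler nodes $x$ remain to be considered. If $\{a\}(x)\in S$, then $\rho_S(x)=\langle a\rangle^+$ by (L12).

Otherwise let $\theta'=\tau_S(x)$. This type is in $\Theta$ by (G4), together with Lemma 7 if the type of the scenario is not an individual node. Rule (L2) gives $\theta'^+\subseteq\rho_S(x)$. Conversely, $\rho_S(x)$ consists of $\theta'$ and some flags. By (L1) and (L9), it is contained in $\rho_S(\theta')=\theta'^+$. ∎

Give the element $(x,i)$ of $\mathcal I_S$ the profile $\rho_S(x)$. By Lemmas 6 and 8, the interpretations $\mathcal I_S$ of all proper scenarios realise the same profiles, each equally often. A profile with a nominal is realised once, and every other profile countably infinitely often. Choose a set $\Delta$ whose elements carry profiles with these multiplicities.

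The precisifications of our structure are the pairs $(S,f)$, where $S$ is the closure of a proper scenario and $f$ is a profile-preserving bijection from $\Delta$ to the domain of $\mathcal I_S$. At $(S,f)$, we use the interpretation over $\Delta$ that makes $f$ an isomorphism. There is at least one such pair, because $\mathcal K$ contains $\top\sqsubseteq\Diamond_\top\top$.

**Theorem 9.** *The calculus is sound and refutation-complete: a run reports a clash iff $\mathcal K$ is unsatisfiable.*

*Proof.* By Lemmas 3 and 4, it suffices to show that the structure built from a final state is a model. Membership in rigid names and nominals is determined by profiles, so these are interpreted rigidly. Lemma 6 takes care of flags and of (N1)–(N5).

Let $\delta\in\Delta$ have profile $\theta^+$, with $\theta$ proper. For every scenario $(\theta,p,D)$, equation (5) yields a precisification $(S,f)$ with $f(\delta)=(o,0)$. There, $p$ holds and $\delta$ belongs to $D$.

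For (N6), let $A\sqsubseteq\Diamond_pD$ be in $\mathcal K$ and let $\delta$ belong to $A$. Then $A\in\theta^+$, so $(\theta,p,D)$ is a scenario, and $\delta$ belongs to $\Diamond_pD$.

For (N7), let $\Box_pA\sqsubseteq B$ be in $\mathcal K$ and let $\delta$ belong to $\Box_pA$. By Definition 1, $(\theta,p,\top)$ is a scenario. At the precisification just described, $\delta$ belongs to $A$, so $A(o)\in S$ by Lemma 6. Rule (G3) gives $B\in\theta^+$, and $\delta$ belongs to $B$. ∎

With Lemmas 1 and 3, we obtain the main result.

**Theorem 10.** *Satisfiability of an $\mathbb S_{\mathrm{Horn}}$ KB, or of a normalised KB, of size $n$ and width $w$ can be decided in time $2^{O(w)}n^{O(1)}$.*

**Corollary 11.** *For each constant $d\geq0$, satisfiability of $\mathbb S_{\mathrm{Horn}}$ KBs of width at most $d\log n$ is PTime-complete. This covers:*

1. *nominal-safe KBs with at most $d\log n$ negative occurrences of terms $\exists U.C$, and hence all of $\mathbb S_{\mathcal{EL}+}$;*
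2. *all diamond-safe KBs;*
3. *all KBs with at most $d\log n$ standpoint operators inside concept terms.*

Hardness is inherited from $\mathcal{EL}$ with $\bot$, and the three classes come from Proposition 2. Items 2 and 3 do not limit nominals or the universal role beyond (S). Item 3 shows in particular that all of $\mathbb S_{\mathrm{Horn}}$ has polynomial data complexity, where the data are modalised assertions over concept and role names.

Non-emptiness of standpoints enters only through the statements $\top\sqsubseteq\Diamond_{\mathsf s}\top$, which Definition 1 requires only for $*$ and for negative boxes. Theorem 10 therefore remains valid if all other standpoints may be empty.

## 4 Rigid Roles, Inclusions as Premises, and Entailment

### Rigid Roles

A role name is *rigid* if it must have the same extension at all precisifications. One rigid role makes Standpoint $\mathcal{EL}$ coNP-hard (Gómez Álvarez, Rudolph, and Strass 2023a), although the width is $0$. Without positive diamonds in concept terms, this hardness disappears.

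**Theorem 12.** *Satisfiability of diamond-safe $\mathbb S_{\mathrm{Horn}}$ KBs with any number of rigid roles is in PTime.*

*Proof.* Lemma 1 is unaffected by rigid roles. Let $\mathcal K$ be the normalisation, so that all statements (N6) have $D=\top$. We maintain a set $P$ of flags, initially those $p$ for which $\top\sqsubseteq\Diamond_p\top$ is in $\mathcal K$.

Let $V=P\times\{0,1\}$. For $v\in V$, a superscript $v$ indicates that all non-rigid concept and role names are replaced by copies indexed with $v$. Copies of flags are flags. Let $\mathcal K_P$ consist of:

- the $v$-copies of all statements (N1)–(N5), for $v\in V$;
- the statements $\top\sqsubseteq p^{(p,i)}$, for $(p,i)\in V$;
- the statements $A^{(p,0)}\sqcap A^{(p,1)}\sqsubseteq B$, for $\Box_pA\sqsubseteq B$ in $\mathcal K$.

The use of two witnesses for a negative box follows Gómez Álvarez, Rudolph, and Strass (2023a). Condition (S) carries over to $\mathcal K_P$.

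Compute the closure $S$ of the empty seed for $\mathcal K_P$ in the initial state. Reject if it contains a fact $\bot(x)$. If $A(x)\in S$ for some $x$ and some $A\sqsubseteq\Diamond_p\top$ in $\mathcal K$ with $p\notin P$, add $p$ to $P$ and repeat. Otherwise accept. This takes polynomial time.

Suppose we accept. Read $\mathcal I_S$ from Lemma 6 as a structure with precisifications $V$, where $v$ interprets each name by its $v$-copy. Statements (N1)–(N5) hold, and $p$ holds at $(p,0)$ and $(p,1)$. The acceptance condition gives (N6), and the third item above gives (N7).

Conversely, let $\mathcal K$ have a model, and assume inductively that every $p\in P$ holds somewhere in it. Consider all maps $g\colon V\to\Pi$ such that $p$ holds at $g(p,i)$. Let $\mathcal I_g$ interpret the $v$-copy of each name as the model interprets that name at $g(v)$. We claim that every fact of $S$ is true in every $\mathcal I_g$.

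We use induction on derivations. Each $\mathcal I_g$ satisfies the first two items, so only an application of (L3) to $A^{(p,0)}\sqcap A^{(p,1)}\sqsubseteq B$ at a node $x$ needs attention. The node $x$ is $\emptyset$, an individual node, or some $\langle F^v\rangle$. Its extension thus depends on at most one value of $g$. Choose $i$ such that it does not depend on $g(p,i)$, and let $g(p,i)$ range over all $p$-precisifications. By the induction hypothesis for $A^{(p,i)}(x)$, the non-empty set $x^{\mathcal I_g}$ is contained in $\Box_pA$, and hence in $B$.

This proves the claim. So we do not reject, and any flag added to $P$ again holds somewhere in the model. ∎

### Inclusions as Premises

An *extended KB* is defined like an $\mathbb S_{\mathrm{Horn}}$ KB, except that premises may also contain GCIs and RIAs. It can say, for instance, that one standpoint adopts an inclusion if another accepts it. In a premise $C\sqsubseteq D$, the term $C$ is positive and $D$ is negative.

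**Theorem 13.** *Satisfiability of nominal-safe extended KBs without negative occurrences of terms $\exists U.C$ is in PTime.*

*Proof.* Replace each RIA in a premise by $\exists R_1.\cdots\exists R_k.Z\sqsubseteq\exists R.Z$ with $Z$ fresh. The RIA implies this GCI, and at each precisification some choice of $Z$ makes the two equivalent. Premises are monotone in their atoms, so satisfiability is unchanged.

Now normalise, letting a premise $C\sqsubseteq D$ with flag $q$ contribute the *test* $(X_C\sqsubseteq X_D)\to q$. The proof of Lemma 1 still applies. We obtain a nominal-safe normalised KB $\mathcal N$ and a set of tests. By construction:

1. a statement (N1) with a flag other than $\top$ on the right is anchored or has only flags on the left;
2. in (N6), $p$ is a standpoint or $A$ is a flag;
3. in (N7), if $B$ is a flag then so is $A$.

We eliminate the tests by demanding a candidate counterexample for each, which may turn out to be impossible. Take a fresh individual $a_0$, a rigid name $\mathit{Bad}$ and a plain name $E$. Let $\mathcal N'$ arise from $\mathcal N$ by replacing $\bot$ with $\mathit{Bad}$ on right-hand sides and adding

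$$\exists R.\mathit{Bad}\sqsubseteq E,\qquad E\sqsubseteq\mathit{Bad},\qquad\{a\}\sqcap\mathit{Bad}\sqsubseteq\bot$$

for all roles $R$ of $\mathcal N$ and all individuals $a$, including $a_0$. For each test $(X\sqsubseteq X')\to q$, take a fresh role $T$ and a plain name $W$, and add

$$\{a_0\}\sqsubseteq\exists T.X,\quad\exists T.X'\sqsubseteq W,\quad\exists T.\mathit{Bad}\sqsubseteq W,\quad\{a_0\}\sqcap W\sqsubseteq q.$$

The KB $\mathcal N'$ is normalised and has no channels. By Theorem 10, it remains to show that it is satisfiable iff $\mathcal N$ and the tests are jointly satisfiable.

Given a model of $\mathcal N'$, delete the elements of $\mathit{Bad}$. The remaining set is the same at all precisifications, contains all individuals, and is closed under successors for the roles of $\mathcal N$. Hence it yields a model of $\mathcal N$. Where the flag $q$ of a test fails, $a_0$ had a $T$-successor in $X$ that was in neither $X'$ nor $\mathit{Bad}$. This element survives and refutes $X\sqsubseteq X'$, so the test holds.

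Conversely, take a model of $\mathcal N$ and the tests, and let $a_0$ denote any element. Add a new element $\infty$ that belongs to all non-flag names of $\mathcal N$, and to each flag where it holds. For all roles of $\mathcal N$ and at all precisifications, give $\infty$ an edge to every element, including itself. Interpret $\mathit{Bad}$ and $E$ as $\{\infty\}$.

No old element reaches $\infty$ by these edges. So nothing changes for the old elements, and the RIAs remain true. The modified statements of $\mathcal N$ hold at $\infty$ by nominal-safety and properties 1–3.

Finally, consider a test and a precisification. If $X\sqsubseteq X'$ fails there, let $T$ link $a_0$ to a counterexample and let $W$ be empty. Otherwise $q$ holds, and we let $T$ link $a_0$ to $\infty$ and let $W$ contain just $a_0$. The result is a model of $\mathcal N'$. ∎

### Statement Entailment

**Corollary 14.** *For an $\mathbb S_{\mathcal{EL}+}$ KB $\mathcal K$ and an $\mathbb S_{\mathcal{EL}+}$ statement $\phi$, entailment $\mathcal K\models\phi$ is decidable in polynomial time, provided that $\phi$ is not a diamond formula with two or more negated axioms.*

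*Proof.* The negation of a possibly negated sharpening is again a statement. A query $\Box_{\mathsf s}\mu$ is entailed iff $\mathcal K\cup\{\Diamond_{\mathsf s}\neg\lambda\}$ is unsatisfiable for each conjunct $\lambda$ of $\mu$, with double negations cancelled.

A query $\Diamond_{\mathsf s}[\xi_1\wedge\dots\wedge\xi_k\wedge\neg\xi]$ is entailed iff

$$\mathcal K\cup\{\mathsf s\wedge\xi_1\wedge\dots\wedge\xi_k\to\xi\}$$

is unsatisfiable. If the query has no negated axiom, take $\xi=\mathit{false}$. Theorem 13 applies in every case. ∎

## 5 The Limits of Tractability

### Logarithmic Width Is the Threshold

Gómez Álvarez, Rudolph, and Strass (2023a) obtain hardness by passing information through a nominal, inside a precisification created by a diamond. We use the same mechanism and keep track of the width.

**Theorem 15.** *The following hold already for $\mathbb S_{\mathcal{EL}+}$ extended only by the universal role, or only by one nominal.*

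1. *There is $\varepsilon>0$ such that satisfiability cannot be decided in time $2^{\varepsilon w}n^{O(1)}$.*
2. *If $f(n)/\log n\to\infty$, no polynomial-time algorithm decides satisfiability of all KBs of size $n$ and width at most $f(n)$.*

*Proof.* By the time hierarchy theorem (Hartmanis and Stearns 1965), some language $L$ is decidable in time $O(2^{3\ell})$ but not in time $O(2^{\ell})$, where $\ell$ is the input length. Deterministic time $2^{O(\ell)}$ equals alternating space $O(\ell)$ (Chandra, Kozen, and Stockmeyer 1981). So $L$ is accepted by a one-tape alternating machine that uses $O(\ell)$ cells. We may assume that each configuration $\kappa$ has successors $\kappa_0,\kappa_1$, halting configurations being their own successors. The set of accepted configurations is defined inductively as usual.

Represent a configuration as a set of *atoms*, one per cell. An atom gives the position and symbol of its cell, and the state if the head is there. There are $O(\ell)$ atoms. For a head atom $y$ and an atom $z$ that can occur together, let $\mathrm{nx}_j(y,z)$ be the atom of the cell of $z$ after move $j\in\{0,1\}$.

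For an input $u$, the KB $\mathcal K_u$ contains $\Box_*\neg\mathit{Acc}(a)$ and $\Box_*C_z(a)$ for all atoms $z$ of the initial configuration. It also contains the following GCIs under $\Box_*$:

$$\begin{aligned}\top&\sqsubseteq\Diamond_*(M_j\sqcap\exists R.N),&M_j\sqcap C_y\sqcap C_z&\sqsubseteq P_{\mathrm{nx}_j(y,z)},\\N\sqcap\exists U.P_z&\sqsubseteq\Box_*C_z,&M_j\sqcap\exists R.\mathit{Acc}&\sqsubseteq\Box_*\mathit{Acc}_j.\end{aligned}$$

Depending on whether the state of $y$ is accepting, existential or universal, we add $C_y\sqsubseteq\mathit{Acc}$, or $C_y\sqcap\mathit{Acc}_j\sqsubseteq\mathit{Acc}$ for both $j$, or $C_y\sqcap\mathit{Acc}_0\sqcap\mathit{Acc}_1\sqsubseteq\mathit{Acc}$.

In a model, say that $\delta$ *carries* $\kappa$ if it belongs to $\Box_*C_z$ for all $z\in\kappa$. Then, for each $j$, there is a precisification where $\delta$ is in $M_j$ and has an $R$-successor carrying $\kappa_j$. By induction on acceptance, an element carrying an accepted configuration belongs to $\Box_*\mathit{Acc}$. So $\mathcal K_u$ is unsatisfiable if $u\in L$.

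If $u\notin L$, let $\Delta$ be the set of configurations, let $\Pi=\Delta\times\{0,1\}$, and let $a$ denote the initial configuration. Everywhere, interpret $C_z$ as $\{\kappa\mid z\in\kappa\}$, $\mathit{Acc}$ as the accepted configurations, and $\mathit{Acc}_j$ as those $\kappa$ for which $\kappa_j$ is accepted. At $(\kappa,j)$, put

$$M_j=\{\kappa\},\qquad M_{1-j}=\emptyset,\qquad N=\{\kappa_j\},\qquad R=\{(\kappa,\kappa_j)\}.$$

Let $P_z$ be $\Delta$ if $z\in\kappa_j$, and empty otherwise. This is a model.

To use a nominal instead of $U$, replace each term $\exists U.P_z$ and each right-hand side $P_z$ by $\exists T.(\{a\}\sqcap P_z)$. Add $\top\sqsubseteq\exists T.\{a\}$. Both arguments remain valid, with $T$ linking every element to $a$ in the model.

The KB $\mathcal K_u$ is computable in polynomial time. By Proposition 2(3), its width is at most $e\ell$ for a constant $e$. With $\varepsilon=1/(2e)$, an algorithm as in item 1 would decide $L$ in time $2^{\ell/2}\ell^{O(1)}$, a contradiction.

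For item 2, suppose that time $O(n^d)$ suffices, with $d\geq1$. For large $\ell$, pad $\mathcal K_u$ with tautologies $\Box_*[A\sqsubseteq A]$ to size $n=\Theta(2^{\ell/(2d)})$. The width is still at most $e\ell$, which is at most $f(n)$ for large $\ell$. Again $L$ would be decided in time $2^{\ell/2}\ell^{O(1)}$. ∎

The reduction also applies to an ExpTime-complete language in alternating linear space. With Theorem 10, satisfiability in all of $\mathbb S_{\mathrm{Horn}}$ is therefore ExpTime-complete.

### Two Negated Axioms

Gómez Álvarez, Rudolph, and Strass (2023b, Lemma 2 and Theorem 3) reduce entailment to satisfiability. They claim that $\mathcal K\models\Diamond_{\mathsf s}\mu$ holds only if their normal form of $\mathcal K$ entails $\Box_{\mathsf u}\mu$ for some standpoint $\mathsf u$. This fails for $\{\Box_*[\top\sqsubseteq\Diamond_*A]\}$, which is in their normal form and entails $\Diamond_*A(a)$, but no formula $\Box_{\mathsf u}A(a)$.

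Corollary 14 covers this query. The case it excludes cannot be repaired, because the negation of the query supplies a disjunction. We combine this with the familiar encoding of grammars by role inclusions (cf. Baldoni, Giordano, and Martelli 1998).

**Theorem 16.** *It is undecidable whether an $\mathbb S_{\mathcal{EL}+}$ KB entails the fixed statement*

$$\phi=\Diamond_*[\neg(\top\sqsubseteq X_1)\wedge\neg(\top\sqsubseteq X_2)].$$

*Proof.* It is undecidable whether two context-free grammars $G_1,G_2$ without empty productions, over two terminals $R_0,R_1$, generate a common word (Bar-Hillel, Perles, and Shamir 1961). Assume that their nonterminals are disjoint, and let $T_1,T_2$ be the start symbols. We use all grammar symbols as role names.

The KB $\mathcal K$ contains, under $\Box_*$, the RIA $Q_1\circ\dots\circ Q_k\sqsubseteq Q$ for every production $Q\to Q_1\cdots Q_k$. For $i=1,2$, it also contains, under $\Box_*$,

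$$\top\sqsubseteq\exists R_0.\top\sqcap\exists R_1.\top\sqcap\Diamond_*M,\qquad M\sqcap X_i\sqsubseteq\Box_*B_i,\qquad\neg(\exists T_i.B_i)(a).$$

We show that $\mathcal K\not\models\phi$ iff $L(G_1)\cap L(G_2)=\emptyset$.

In a model that refutes $\phi$, each precisification satisfies $\top\sqsubseteq X_1$ or $\top\sqsubseteq X_2$. Every element is in $M$ somewhere, and so belongs to $\Box_*B_1$ or $\Box_*B_2$. Fix a precisification. Each terminal word labels a path from $a$. For a word in both languages, the end of this path would be both a $T_1$-successor and a $T_2$-successor of $a$. This contradicts one of the negated assertions.

Conversely, let the languages be disjoint. Take all terminal words as the domain, with $a$ denoting the empty word, and two precisifications $\pi_1,\pi_2$. At both, interpret each grammar symbol $Q$ as $\{(u,uv)\mid Q\Rightarrow^*v\}$. Let $B_2$ be $L(G_1)$ and let $B_1$ be its complement. At $\pi_i$, let $X_i$ be the domain, let $X_{3-i}$ be empty, and let $M$ coincide with $B_i$. This is a model of $\mathcal K$ that refutes $\phi$. ∎

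The proof also shows why we keep to Horn formulas. Adding the single formula $\Box_*[(\top\sqsubseteq X_1)\vee(\top\sqsubseteq X_2)]$ to $\mathbb S_{\mathcal{EL}+}$ KBs makes satisfiability undecidable.

## 6 Conclusion and Future Work

Tractable satisfiability for Standpoint $\mathcal{EL}+$ is a special case, at width $0$, of a fixed-parameter result for $\mathbb S_{\mathrm{Horn}}$. This logic offers nominals, the universal role and modal Horn formulas, subject to condition (S). Satisfiability stays polynomial up to logarithmic width, and provably not for any width bound in $\omega(\log n)$. Rigid roles are tractable in diamond-safe KBs. Inclusions may serve as premises in nominal-safe KBs without negative uses of the universal role. For entailment of diamond queries in $\mathbb S_{\mathcal{EL}+}$, the step from one negated axiom to two leads from PTime to undecidability.

We have not treated range restrictions or datatypes, which are needed to cover OWL 2 EL in full. It would also be useful to have a parameter that controls rigid roles in the presence of positive diamonds. Finally, the calculus has not been implemented, and the widths that arise when real ontologies are aligned remain to be measured.

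## A Proofs for Section 3

### Proof of Lemma 6

Call named nodes $x,y$ equivalent if $\{a\}(x),\{a\}(y)\in S$ for some $a$. By (L12), such nodes are interchangeable in all facts, so this is an equivalence relation. The domain of $\mathcal I=\mathcal I_S$ consists of the equivalence classes and of the pairs $(x,i)$ with $x$ live and unnamed. For named $x$, every pair $(x,i)$ denotes the class of $x$. Item 3 is then clear.

Let $a$ denote the class of $\langle a\rangle$, and let a concept name $A$ denote $\{(x,i)\mid A(x)\in S\}$. The *base edges* of a role $R$ are, for all $i\in\mathbb N$:

- $((x,i),(y,i+1))$, if $R(x,y)\in S$;
- $((x,i),(x,i))$, if $\exists R.\mathsf{Self}(x)\in S$.

The roles of $\mathcal I$ are obtained by closing the base edges under all RIAs from (N4) whose flag $p$ has $p(\emptyset)\in S$. By (L6), (L10) and (L12),

$$((x,i),(y,j))\in R^{\mathcal I}\quad\text{implies}\quad R(x,y)\in S.\tag{6}$$

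Item 2 holds by construction for $\top$, $\bot$, names and nominals. Also, $\exists R.\mathsf{Self}(x)\in S$ always gives an $R$-loop at $(x,i)$. Conversely, suppose that $\exists R.\mathsf{Self}$ occurs on a left-hand side and that $(x,i)$ has an $R$-loop. If $x$ is named, (6) and (L11) give $\exists R.\mathsf{Self}(x)\in S$. If $x$ is unnamed, (S) leaves two cases.

*The role $R$ is simple.* The loop then arises from a base edge through RIAs with $k=1$. A base edge that is a loop at an unnamed element is of the second kind. So (L7) yields $\exists R.\mathsf{Self}(x)\in S$.

*No nominal occurs positively.* All fillers are then plain, and filler nodes are unnamed by Lemma 5. An induction on derivations shows that no role fact leads from an unnamed node to a named one. Indeed, (L5) leads to filler nodes, (L8) starts at named nodes, and (L6), (L10) and (L12) preserve the property.

Consequently, every base edge of a role $Q$ that leaves an unnamed $(y,j)$ has one of two forms. Either it ends in an unnamed $(z,j')$ with $j'>j$, or it is a loop and $\exists Q.\mathsf{Self}(y)\in S$. Closing under RIAs preserves this dichotomy: a path with an edge of the first form raises the index, and a path of loops is covered by (L7). Hence $\exists R.\mathsf{Self}(x)\in S$.

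Item 1 now follows. For (N1), use (L3) and item 2, recalling that every self-loop fact yields a loop. For (N2), use (6), item 2 and (L4). Statements (N3) hold by item 2, (L5) and (L1). Flags are uniform by (L9). Statements (N4) hold by construction, and statements (N5) by (L8). ∎

### Proof of Lemma 7

Let $S_0=\mathrm{cl}(H)$. For each node $x\neq o$ live in $S$, let $S_x=\mathrm{cl}(H\cup\{\top(x)\})$. Then $S_0\subseteq S_x\subseteq S$. Call a live node of $S$ *old* if it is live in $S_0$, and *new* otherwise. For old $x$ we have $S_x=S_0$. All types in $\Theta$ are old. The owner is not live in any $S_x$, and all other new nodes are filler nodes.

Define a map $h$ on the live nodes of $S$ by

$$h(x)=\begin{cases}x&\text{if $x$ is old,}\\\theta&\text{if }x=o,\\\tau_{S_x}(x)&\text{if $x$ is a new filler node.}\end{cases}$$

As $\theta^+$ contains no nominal, $\theta$ is not an individual node. Since the state is final, the third value is in $\Theta$ by (G4). So all values of $h$ are old. We apply $h$ to facts argument by argument.

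We need two observations.

**(i)** *The owner is unnamed in $S$, and so is every new node $\langle F\rangle$ with $F$ volatile.* For the owner this follows from (5). If $\langle F\rangle$ is new, then $F$ is not a channel, as otherwise $\top(\langle F\rangle)\in H$. Since $F$ is volatile, $\mathcal K$ must be nominal-safe, and Lemma 5 applies.

**(ii)** *If $R(x,y)\in S_x$, then $y\ne o$ and $S_y\subseteq S_x$.* This holds because $y$ is live in $S_x$.

We now prove three claims for every $\phi\in S$, by simultaneous induction on its derivation.

- **(a)** If the first argument $x$ of $\phi$ is not $o$, then $\phi\in S_x$.
- **(b)** If the concept or role of $\phi$ is not volatile, then $h(\phi)\in S_0$.
- **(c)** Every new argument of $\phi$ is $o$ or a node $\langle F\rangle$ with $F$ volatile.

Claim (a) and $S_x\subseteq S$ give the lemma. The seed fact $\top(o)$ satisfies all three claims. In the induction step, (c) needs attention only for (L5). By (c) and (i), every named node in a premise is old. Claim (b) is trivial for the concept $\top$, and follows from (a) when the first argument is old. Premises $p(\emptyset)$ lie in $S_0$ by (a).

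**(L1).** Claim (a) is clear. For (b), let $x$ be new. If $x=\langle F\rangle$, its only member is volatile by (c). If $x=o$, the members of $\theta$ hold at $h(o)=\theta$ by (L1). The flag $p$ holds there by (L9), since $p(\emptyset)\in H$. Finally, $D$ is $\top$ or volatile.

**(L2), (L7), (L10).** For (a), apply the same rule in $S_x$. If the conclusion is not volatile, no premise is. So (b) follows by applying the rule at $h(x)$ in $S_0$.

**(L3).** Claim (a) follows in the same way. For (b), let $x$ be new and $B$ not volatile. If neither $A$ nor $A'$ is volatile, apply the rule at $h(x)$.

Otherwise, note that $x$ is unnamed. So the statement is not anchored and $B$ is not a nominal. By Definition 2, $B$ is neither plain nor a self-loop. It is not $\bot$, since the state is final. Apart from $B=\top$, two cases remain.

- $B$ is a flag. Then it is a channel. By (L9) we have $B(\emptyset)\in S$, so $B(\emptyset)\in H$. Another use of (L9) gives $B(h(x))\in S_0$.
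- $B$ is a rigid name but not a flag. If $x=o$, then $B\in\theta^+$ by (5), and $B(\theta)\in S_0$ by (L1) and (L2). Otherwise (a) gives $B(x)\in S_x$. Then $B\in h(x)$, and $B(h(x))\in S_0$ by (L1).

**(L4), (L6).** For (a), let $x$ be the first argument of the conclusion. The induction hypothesis and (ii), used along the path, put all premises into $S_x$. For (b), recall that $B$ is plain in (N2). In both rules, a non-volatile conclusion therefore has only non-volatile premises. We apply the rule to their $h$-images.

**(L5).** For (a), we have $\top(\langle F\rangle)\in S_{\langle F\rangle}$ by definition, and $R(x,\langle F\rangle)\in S_x$ by the same rule. If $A$ is not volatile, then $A(h(x))\in S_0$. So $\langle F\rangle$ is old and $R(h(x),\langle F\rangle)\in S_0$, which gives (b) and (c). If $A$ is volatile, so is $R$, and (b) asks nothing of the role fact. Moreover, $F$ is then volatile or a nominal. In the second case $\langle F\rangle$ is old, so (c) holds.

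**(L8), (L11).** All nodes involved are old, so the premises lie in $S_0$ by (a). Hence so does the conclusion.

**(L9).** Flags are not volatile, so $q(h(x))\in S_0$ by (b). Thus $q$ holds at every live node of $S_0$, and of $S_y$ if $y\ne o$. This gives (b) and (a).

**(L12).** The nodes $x,y$ are old, and $\{a\}(x),\{a\}(y)\in S_0$. If the first argument of $\phi$ is replaced, then $\phi\in S_0$ by (a), and so $\phi'\in S_0$. Otherwise $\phi=R(z,x)$ and $\phi'=R(z,y)$. For (a), apply the rule in $S_z$. For (b), apply it to $R(h(z),x)$ in $S_0$. ∎
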